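# The Strong Lottery Ticket Hypothesis for Language Models: Standard Initialization and Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong lottery ticket hypothesis (SLTH) asserts that a random network can be pruned, without training, to imitate any sufficiently smaller network. Existing proofs for transformers modify the model: they enlarge the attention heads, deepen the MLPs, and use weights far above the usual scale. We prove the SLTH for Llama-type language models with token embeddings, RMS normalization, rotary attention, gated MLPs, and standard Gaussian initialization. Consider norm-bounded targets with $B$ blocks, width $d$, and $V$ tokens. With high probability, one random model with $B+1$ blocks, the same head dimension, and width $O(d(B\log(Bd)+\log(V/\epsilon)))$ can be pruned to match every target's next-token log-probabilities within $\epsilon$, on inputs of every length. For large vocabularies this width is optimal up to a constant factor, even among non-random sources. We also show that enlarging a head, the method of earlier proofs, fails under rotary embeddings.

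## 1 Introduction

The *lottery ticket hypothesis* (Frankle and Carbin 2019) concerns sparse subnetworks that can be trained in place of a dense network. Its *strong* form removes the training: a random *source network* should already contain a subnetwork, called a *strong lottery ticket* (SLT), that approximates a given *target network* (Ramanujan et al. 2020; Malach et al. 2020). For fully-connected networks, logarithmic overparameterization suffices (Pensia et al. 2020).

Otsuka et al. (2025) proved an SLTH for multi-head attention by merging the query and key projections into one matrix and approximating that matrix inside a larger head. Their guarantee is independent of the input length. However, each source head must be wider than the whole residual stream, and the weights are at unit scale or above. Their transformer has no normalization, rotary embeddings, or vocabulary. Their language-modeling experiments use a model with narrow heads, normalization, and small weights, which the theorem does not cover. This leaves the question behind their work open: *does a language model, as it is actually built and initialized, contain SLTs, and how wide must it be?*

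We answer both parts for the Llama architecture (Touvron et al. 2023).

**Theorem 1 (informal).** *A language model with standard initialization, $B+1$ blocks, and width*
$$O\big(d\,(B\log(Bd)+\log(V/\epsilon))\big)$$
*contains, with high probability, an $\epsilon$-approximation of every norm-bounded language model with $B$ blocks, width $d$, and $V$ tokens. For large vocabularies, no choice of source weights achieves this at asymptotically smaller width.*

We leave the heads at their original size and widen the residual stream. As in Burkholz (2022a,b), each target unit is reproduced several times. Two new ideas make this possible in a language model.

First, a random embedding table cannot be pruned into the target's table, so we prune each row into a *code* for its token, which the extra block decodes. The code remains in the residual stream and distorts every later normalization. We show that a code of constant norm can be absorbed *exactly* into the stabilizing constant of the normalization.

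Second, weights at the standard scale are too small for the usual one-coordinate subset sums to do this decoding. We prove a multidimensional subset-sum lemma that achieves long range and exponential accuracy with a near-linear number of vectors.

| | Source depth | Weights | Head dimension | Depends on input length |
|---|---|---|---|---|
| Wen et al. (2023) | $4B$, MLPs doubled | $U[-1,1]$ | enlarged | yes |
| Otsuka et al. (2025) | $B$, MLPs doubled | $U[-1,1]$ or larger | enlarged beyond $d$ | no |
| This work | $B+1$ | standard Gaussian | unchanged | no |

We make three contributions:

- We prove the SLTH for complete Llama-type models, with one random source serving all targets (Theorem 3).
- We prove lower bounds that determine the optimal width for large vocabularies, including its dependence on depth (Theorems 6 and 7, Corollary 8).
- We show that the attention theorem of Otsuka et al. becomes false with rotary embeddings, for every source head dimension (Proposition 9).

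**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, and $b_i$ for the $i$-th standard basis vector. The letters $c,C$ denote positive universal constants that may change between occurrences. To prune a weight is to replace it by zero.

## 2 Preliminaries

### 2.1 Strong Lottery Ticket Hypothesis

Logarithmic SLTH bounds rest on the following result of Lueker (1998), stated as in da Cunha et al. (2022, Theorem 1).

**Lemma 2.** *Let $X_1,\dots,X_n$ be i.i.d. from $U[-1,1]$, with $0<\delta<1/3$ and $n\ge C\log(1/\delta)$. With probability at least $1-\delta$, every $z\in[-1,1]$ is within $\delta$ of $\sum_{j\in J}X_j$ for some $J\subseteq[n]$.*

### 2.2 Language Models

A model has vocabulary $[V]$, $B$ blocks, $H$ heads of dimension $r$, width $d=Hr$, and MLP width $m$ with $d\le m\le 8d$. For a fixed $\eta\in(0,1]$, RMS normalization is
$$N(x)=\frac{x}{\sqrt{\eta+\|x\|^2/\dim x}}.$$
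We omit normalization gains. They equal one at initialization, and those of a trained target can be folded into the following matrices.

On tokens $w_1,\dots,w_T$, the model sets $x_t^{(0)}=e_{w_t}\in\mathbb R^d$. For $\ell=1,\dots,2B$, it computes
$$z_t=W_{\rm in}^{(\ell)}N(x_t^{(\ell-1)}),\qquad x_t^{(\ell)}=x_t^{(\ell-1)}+W_{\rm out}^{(\ell)}\,\Phi^{(\ell)}_t(z_1,\dots,z_T).$$

- **Attention (odd $\ell$).** The vector $z_t\in\mathbb R^{3d}$ lists $q_t,k_t,v_t\in\mathbb R^r$ for each head. The map $\Phi_t$ concatenates the head outputs
$$\sum_{s\le t}\operatorname{softmax}_{s\le t}\!\big(\langle\Theta_tq_t,\Theta_sk_s\rangle/\sqrt r\big)\,v_s.$$
The $\Theta_t$ are fixed orthogonal matrices, such as rotary embeddings (Su et al. 2024).
- **MLP (even $\ell$).** Here $z_t=(a,a')\in\mathbb R^{2m}$ and $\Phi_t=\operatorname{silu}(a)\odot a'$, where $\operatorname{silu}(a)=a/(1+e^{-a})$ entrywise.

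The logits at position $t$ are $UN(x_t^{(2B)})\in\mathbb R^V$, and their log-softmax is the output. One model *$\epsilon$-approximates* another if every output coordinate differs by at most $\epsilon$, at every position of every finite token sequence.

## 3 Strong Lottery Ticket Hypothesis for Language Models

This section states the results and explains the arguments. Appendix A contains the complete proofs.

### 3.1 Setups

**Targets.** For $R\ge1$, let $\mathcal T_R$ be the class of models such that:

- $\|e_w\|\le R\sqrt d$ for every token $w$;
- all rows of $W_{\rm in}^{(\ell)}$ and $U$, and all columns of $W_{\rm out}^{(\ell)}$, have norm at most $R$.

The second condition is weaker than a spectral norm bound.

**Source.** For an integer $\kappa$, the source has width $D=\kappa d$, $\kappa H$ heads of dimension $r$, and MLP width $\kappa m$. Its $B+1$ blocks are numbered $0,\dots,B$. It uses the same $V$, $\eta$, and $\Theta_t$ as the target.

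Its weights are independent centered Gaussians, with one variance per matrix:

| Matrix | Allowed variance |
|---|---|
| Embedding table | $\sigma_E^2\in[\eta,1]$ |
| Each $W_{\rm in}$, and $U$ | $[1/(8D),\,1]$ |
| Each $W_{\rm out}$ | $[1/(32BD),\,1]$ |

These ranges cover fan-in scaling of the projections. They also cover the common standard deviation $0.02$ for all weights, when $D\ge313$ and $\eta\le0.02^2$. In both cases the output variances may be divided by twice the number of blocks, as in GPT-2.

We put $\alpha=R^2\sigma_E^2/\eta$. For example, $\sigma_E=0.02$ and $\eta=10^{-5}$ give $\alpha=40R^2$.

### 3.2 The Existence of SLTs Within a Language Model

**Theorem 3.** *There is a universal constant $C$ such that the following holds. Let $0<\epsilon<1$ and*
$$\kappa\ \ge\ C\left(\alpha B\log\frac{2\alpha Bd}{\eta}+\log\frac V\epsilon\right).$$
*With probability at least $1-\epsilon$, every target in $\mathcal T_R$ is $\epsilon$-approximated by some pruning of the source.*

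No surviving weight is rescaled, and the embedding and unembedding matrices are random and pruned like all the others.

The pruned source will hold the target state $x$ in the form $g_w+\gamma Qx$. Here $g_w$ is the pruned embedding of the current token, $Q$ is an isometry, and $\gamma$ is a scalar. The next lemma shows that $g_w$ need not be small or erased. It only needs a norm that is independent of $w$.

**Lemma 4.** *Let $Q\in\mathbb R^{D\times d}$ have orthonormal columns, and let $Q^\top g=0$. Put $\rho^2=\eta+\|g\|^2/D$ and $\gamma=\rho\sqrt{\kappa/\eta}$. For every $x\in\mathbb R^d$, the component of $N(g+\gamma Qx)$ orthogonal to $g$ equals $\sqrt\kappa\,QN(x)$.*

Creating $\gamma Qe_w$ requires $d$ neurons to fill a $D$-dimensional stream through weights of size about $D^{-1/2}$. We therefore use mostly dense connections, which lead to subset sums of vectors. Since the vectors can themselves be pruned, we can arrange them in a hierarchy of supports.

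**Lemma 5 (multiscale subset sums).** *There are universal constants $c_0\in(0,1)$ and $C_0$ with the following property. For all $p\ge1$ and $n\ge C_0p\log(2p)$, there are deterministic sets $I_1,\dots,I_n\subseteq[p]$, all nonempty, for which the statement below holds.*

*Let $u_j\in\mathbb R^p$ have independent standard Gaussian entries on $I_j$ and zeros elsewhere, independently over $j$. Let the $\xi_j$ either all equal one, or be standard Gaussians independent of each other and of the $u_j$. With probability at least $1-e^{-c_0n/p}$, every $z$ with $\|z\|\le c_0n$ admits a set $J\subseteq\{j:\|u_j\|^2\le4p\}$ such that*
$$\Big\|z-\sum_{j\in J}\xi_ju_j\Big\|\le e^{-c_0n/p}.$$

**Proof Sketch of Theorem 3:** We divide the stream into code, padding, and frame coordinates. Lemma 5 chooses each token's code so that block 0 writes $\gamma Qe_w$ into the frame. The padding equalizes the norms of the pruned embeddings. By Lemmas 4 and 5, every later head and neuron can then read its target input from the frame. We make $\kappa$ copies of each unit and obtain each required output weight as a subset sum over the copies. A rotation of the target keeps these required weights small. Every construction has error $e^{-c\kappa}$, and each block amplifies errors by a polynomial factor independent of $T$.

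### 3.3 Optimality of the Width

Both lower bounds allow arbitrary source weights. The first also allows arbitrary depth and arbitrary internal layers.

**Theorem 6.** *Let $V\ge d$ and $0<\epsilon<1/40$. Consider any source whose logits are obtained by applying a prunable $V\times D$ matrix to a hidden vector. If its prunings $\epsilon$-approximate all of $\mathcal T_1$, then*
$$D\ge\min\left\{\frac V2-1,\ \frac d2\log_2\frac1{40\epsilon}\right\}.$$

When the blocks hold most of the parameters, counting all weights suggests only $\kappa\gtrsim\sqrt{\log(1/\epsilon)}$. Theorem 6 gives $\kappa\gtrsim\log(1/\epsilon)$ once $V\gtrsim d\log(1/\epsilon)$, and extra depth does not help.

The second bound shows that the term $B\log d$ is also necessary. Write
$$K=B\log d+\log(1/\epsilon).$$

**Theorem 7.** *Let $d\ge6^4$, $B\ge8$, $V\ge2d$, and $0<\epsilon<1/8$. Consider a source as in Section 2.2, with width $D$, $B'$ blocks, and arbitrary weights. If its prunings $\epsilon$-approximate all of $\mathcal T_1$, then*
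$$D\ge c\min\left\{dK,\ \sqrt{VdK/B'}\right\}.$$

**Proof Sketch of Theorems 6 and 7:** The target's logit vectors must lie near a subspace determined by the unembedding mask alone, and there are too few such subspaces. For the depth term, one attention layer subtracts a context-specified vector from the current embedding. The MLPs then amplify the difference by $d^{\Omega(B)}$, making $\Omega(dK)$ bits of each embedding observable.

Taking $B'=B+1$ and combining Theorems 3 and 7 gives the optimal width.

**Corollary 8.** *Fix $R,\eta,\sigma_E$. Suppose that $d\ge6^4$, $8\le B\le d$, $0<\epsilon<1/8$, and $BdK\le V\le d^B/\epsilon$. The least width of a source with $B+1$ blocks whose prunings $\epsilon$-approximate all of $\mathcal T_R$ is*
$$\Theta\big(d\,(B\log d+\log(1/\epsilon))\big).$$
*Standard initialization attains this order with probability at least $1-\epsilon$.*

### 3.4 Why Wider Heads Do Not Suffice

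Consider the setting of Otsuka et al. with one head. Inputs are vectors in $\mathbb R^d$, here restricted to the unit ball. One pruning must work for all lengths and all attention masks, which specify the positions a query may attend to.

A rotary embedding splits the queries and keys into planes and rotates the $j$-th plane at position $t$ by the angle $t\theta_j$. The frequencies $\theta_j\in(0,\pi)$ are distinct.

**Proposition 9.** *For every rotary source head, of any dimension and with any weights, there is a rotary target head of dimension two that no pruning approximates within $1/500$ in this setting. The target has scalar output and projections of spectral norm at most one.*

Enlarging a head adds new frequencies, but each frequency still has only $4d$ query and key weights. Theorem 3 avoids this obstruction because widening the stream supplies more weights to every frequency.

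## 4 Related Work

**Strong Lottery Tickets:** Pensia et al. (2020) introduced subset sums to the SLTH and proved a lower bound by counting masks. Burkholz (2022a,b) introduced the use of repeated target units with one extra layer, which we adopt. Those constructions reach practical initialization scales through additional scaling factors.

Multidimensional random subset sums were studied by Becchetti et al. (2022), Borst et al. (2023), and da Cunha et al. (2023). Their guarantees use a number of dense vectors that is superlinear in the dimension by a polynomial factor. Lemma 5 solves an easier problem, because it chooses the supports, and needs only $O(p\log(2p/\delta))$ vectors for accuracy $\delta$. Its greedy step resembles the perceptron argument.

**Randomly Weighted Transformers:** Shen et al. (2021) found SLTs in transformers experimentally. The closest theorems are those of Otsuka et al. (2025) and Wen et al. (2023, Theorem 3), compared in Section 1. Liu, Andoni, and Hsu (2026) simulate transformers inside a fixed random transformer by choosing a real-valued embedding. Their width is exponential in depth for multiple heads, and they identify normalization as an obstacle.

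We borrow the rotational invariance of RMS-normalized models, and its use to flatten weights, from Ashkboos et al. (2024a,b). Theorem 6 is a pruning analogue of the softmax bottleneck (Yang et al. 2018).

## 5 Conclusion

A Llama-type model at standard initialization contains approximations to all norm-bounded models with one fewer block and suitably smaller width. For large vocabularies, the required width ratio is $\Theta(B\log d+\log(1/\epsilon))$. In particular, rescaling queries and keys is unnecessary for the existence of SLTs, although it may help an algorithm find them.

These are existence results, and their constants are large. They assume untied embeddings and use the gated MLP in block 0. We do not know whether the extra block or the linear dependence on $\alpha$ is necessary, or whether the depth term is optimal for small vocabularies.

## A Proofs of Main Theorems

Besides Lemma 2 and Chernoff bounds, we use three standard facts.

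- **(F1)** Take $n$ i.i.d. samples and a class of sets of VC dimension at most $h\le n$. The probability that some set's empirical frequency differs from its probability by more than $\beta$ is at most $8(en/h)^he^{-\beta^2n/32}$ (Vapnik and Chervonenkis 1971).
- **(F2)** Suppose a matrix has at most $D$ rows and columns, and independent entries that are each standard Gaussian or zero. Its norm is at most $C\sqrt D$ with probability at least $1-2e^{-D}$ (Vershynin 2018, Theorem 4.4.5).
- **(F3)** For a uniformly random orthogonal $d\times d$ matrix $O$ and fixed $a,y$,
$$\Pr\big[|\langle a,Oy\rangle|>t\|a\|\|y\|/\sqrt d\big]\le2e^{-t^2/2}.$$

### A.1 Multiscale Subset Sums

*Proof of Lemma 5.*

**Step 1: Choosing the Supports.** Split $[p]$ recursively into two parts whose sizes differ by at most one, ending in singletons. The resulting tree has fewer than $2p$ nodes, whose sizes sum to at most $p(2+\log_2p)$. Each child has at least a third of its parent's size.

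Put $k=\lfloor n/(72p)\rfloor$, and let $C_1$ be a large integer. Assign the indices as follows:

- Each non-root node $I$ receives a batch of $n_I=C_1|I|+k$ indices.
- Each leaf also receives sixteen reserve batches of $k$ indices.
- The root receives the remaining $n_{[p]}$ indices.

If $C_0$ is large, the first two assignments use at most $n/2$ indices, and $n_{[p]}\ge n/2\ge C_1p+k$. Let $I_j$ be the node that receives $j$.

**Step 2: Greedy Reduction.** Fix a node $I$ of size $s$ and a unit vector $\theta\in\mathbb R^I$. Call an index in its batch *useful for $\theta$* if
$$1\le\xi_j\le2,\qquad \|u_j\|^2\le4s,\qquad \langle u_j,\theta\rangle\ge1.$$

A standard Gaussian lies in $[1,2]$ with probability above $0.13$. By Markov's inequality, the component of $u_j$ orthogonal to $\theta$ has squared norm at most $2(s-1)$ with probability at least $1/2$. By independence, each index is useful with probability at least $0.13^2/2>2\beta$, where $\beta=1/240$.

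As $\theta$ varies, these events are halfspaces in $u_j$ intersected with one fixed set. Their VC dimension is at most $s+1$. By (F1), for large $C_1$, every $\theta$ has at least $\beta n_I$ useful indices, except with probability $e^{-cn_I}\le e^{-ck}$.

Let $y\in\mathbb R^I$ have norm at least $16s$, and let $j$ be useful for $y/\|y\|$. Then
$$\|y-\xi_ju_j\|^2\le\|y\|^2-2\|y\|+16s\le(\|y\|-\tfrac12)^2.$$
Starting from $\|y\|\le\beta n_I/2$, repeat this step with unused indices. Whenever another step is needed, fewer than $\beta n_I$ indices have been used, so a useful one remains. The process therefore reaches $\|y\|<16s$.

Apply this process first to $z$ at the root, which is possible if $c_0\le\beta/4$. After a node $I$ is processed, the residual on a child $I'$ has norm below $16|I|\le48|I'|$. This is at most $\beta n_{I'}/2$ if $C_1\ge96/\beta$. We can thus continue down the tree until every coordinate of the residual lies in $[-16,16]$.

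**Step 3: Exponential Accuracy.** At a leaf, regard $u_j$ as a scalar. For either choice of the multipliers, the law of $\xi_ju_j\mathbf 1\{|u_j|\le2\}$ is a mixture that gives constant weight to $U[-1,1]$.

By a Chernoff bound and Lemma 2, a reserve batch approximates every number in $[-1,1]$ within $e^{-ck}$, except with probability $2e^{-ck}$. It uses only indices with $|u_j|\le2$. Let each of the sixteen batches approximate one sixteenth of the remaining coordinate.

The total error is at most $16\sqrt p\,e^{-ck}$, and the total failure probability is at most $34pe^{-ck}$. Since $n/p\ge C_0\log(2p)$, both are at most $e^{-c_0n/p}$ for suitable constants. Every selected index satisfies $\|u_j\|^2\le4p$. ∎

### A.2 Normalization and Stability

*Proof of Lemma 4.* By orthogonality and the choice of $\gamma$,
$$\eta+\frac{\|g+\gamma Qx\|^2}{D}=\rho^2+\frac{\rho^2\|x\|^2}{\eta d}=\frac{\rho^2}{\eta}\left(\eta+\frac{\|x\|^2}{d}\right).$$
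Dividing $\gamma Qx$ by the square root gives $\sqrt\kappa\,QN(x)$. ∎

The attention part of the next lemma is the length-independent estimate of Otsuka et al., extended to perturbed inputs.

**Lemma 10.** *Let $A\ge1$. Suppose that $\|z_t\|,\|z'_t\|\le A$ and $\|z_t-z'_t\|\le\Delta$ for all $t$. For either type of target sublayer,*
$$\|\Phi_t(z)\|\le\sqrt H A^2,\qquad \|\Phi_t(z)-\Phi_t(z')\|\le5\sqrt HA^2\Delta.$$

*Proof.* For the MLP, use $|\operatorname{silu}(a)|\le|a|$ and $|\operatorname{silu}'(a)|\le2$.

For attention, each head outputs a convex combination of values, and each score changes by at most $2A\Delta$. The derivative of softmax at a probability vector $\pi$, in direction $h$, has entries $\pi_s(h_s-\langle\pi,h\rangle)$. Its $\ell_1$ norm is at most $2\|h\|_\infty$. Thus each head's output changes by at most $(4A^2+1)\Delta$. Concatenating the heads contributes a factor $\sqrt H$. ∎

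### A.3 SLT Existence Within Language Models

*Proof of Theorem 3.* Put $M=D/\eta$. We have $\log M=\log(\kappa/(\alpha B))+\log(\alpha Bd/\eta)$, and $\kappa/(\alpha B)$ is large. The hypothesis therefore implies
$$\kappa\ge C'\big(\alpha B\log M+\log(V/\epsilon)\big),\tag{1}$$
where $C'$ can be made arbitrarily large by increasing $C$. In particular, $R^2,\alpha,B\le\kappa\le D\le M$.

**Step 1: Random Events.** Partition the $D$ coordinates into three sets:

- the *padding*, consisting of $n_P=\lfloor D/8\rfloor$ pairs;
- the *code*, consisting of $n_C=\lfloor c_0n_P/2\rfloor$ coordinates;
- the *frame*, consisting of the remaining $n_F\ge D/2$ coordinates.

Call the first $d$ MLP neurons of block 0 the *decoder*. In blocks $1,\dots,B$, group the heads and neurons into $\kappa$ copies of the target's units. A *standardized* weight is a weight divided by its standard deviation.

We require the following events.

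(a) For a frame coordinate $j$, let $u_j\in\mathbb R^d$ be the standardized weights from the decoder to $j$, pruned to the support $I_j$ of Lemma 5. The conclusion of that lemma holds with $\xi_j=1$. It also holds when $(\xi_j)$ is the standardized frame part of any row of the unembedding matrix, or of any input projection in blocks $1,\dots,B$.

(b) For a code coordinate $j$, let $u'_j\in\mathbb R^{2d}$ be the standardized weights from $j$ to the decoder's inputs, pruned to the supports of Lemma 5. For each token $w$, the conclusion of the lemma holds with multipliers $\xi_{wj}$, the standardized code entries of its embedding. Also, $\sum_j\xi_{wj}^2\le2n_C$.

(c) For each token, let $(a_j,a'_j)$ be its standardized padding pairs. We require $|\sum_j(a'_j)^2-n_P|\le c_0n_P$. We also require the conclusion of Lemma 5, with $p=1$, for
$$\frac{a_j^2-(a'_j)^2}{2}=\frac{a_j+a'_j}{\sqrt2}\cdot\frac{a_j-a'_j}{\sqrt2}.$$
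The two factors are independent standard Gaussians, so the lemma applies.

(d) Fix any sublayer in blocks $1,\dots,B$, output channel $i$ of the target's $\Phi$, and frame coordinate $j$. The $\kappa$ standardized weights from the copies of $i$ to $j$ satisfy the conclusion of Lemma 5 with $p=1$ and multipliers one.

(e) Every source weight has magnitude at most $\sqrt D$, and the matrix with rows $u_j^\top$ has norm at most $C\sqrt D$.

Each use of Lemma 5 has $n/p\ge c\kappa\ge C_0\log(2p)$. Together with Gaussian tail bounds and (F2), this gives a number $\delta=e^{-c\kappa}$ that bounds every subset-sum error and the failure probability of each individual event. There are at most $CVD^3$ events. By (1), all hold with probability at least $1-\epsilon$.

None of these events involves the target. Assume that they hold, and fix any target in $\mathcal T_R$.

**Step 2: The Frame.** Define $G\in\mathbb R^{D\times d}$ to have row $u_j^\top$ when $j$ is a frame coordinate with $\|u_j\|^2\le4d$, and zero rows elsewhere. Prune the decoder's output weights to $\sigma_{\rm o}G$, where $\sigma_{\rm o}$ is their standard deviation.

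For a unit vector $\theta$, event (a) supplies $J$ with $\|c_0n_F\theta-G^\top\mathbf 1_J\|\le1$. Hence
$$c_0n_F-1\le\langle G\theta,\mathbf 1_J\rangle\le\sqrt{n_F}\,\|G\theta\|.$$
So $S=(G^\top G)^{1/2}$ is invertible, and $Q=GS^{-1}$ has orthonormal columns supported on the frame. With (e), we obtain
$$\|S\|\le C\sqrt D,\qquad\|S^{-1}\|\le C/\sqrt D,\qquad\|\text{row}_j(Q)\|\le C/\sqrt\kappa.\tag{2}$$

For orthogonal $O$, replace the target weights $(e_w,W_{\rm in},W_{\rm out},U)$ by $(Oe_w,W_{\rm in}O^\top,OW_{\rm out},UO^\top)$. Since $N(Ox)=ON(x)$, this preserves both the target function and membership in $\mathcal T_R$.

Apply (F3) with $t=C\sqrt{\log D}$ to the at most $9BD^2$ pairs formed by a row of $Q$ and a column of a target output projection. A union bound shows that we may choose $O$ so that
$$|(QW_{\rm out}^{(\ell)})_{ji}|\le CR\sqrt{(\log D)/D}\qquad\text{for all }\ell,j,i.\tag{3}$$

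Finally, set
$$\rho^2=\eta+\sigma_E^2n_P/D,\qquad\gamma=\rho\sqrt{\kappa/\eta}.$$
Since $\eta\le\sigma_E^2$, we have $\rho\le\sqrt2\,\sigma_E$ and $\gamma R\le\sqrt{2\alpha\kappa}$.

**Step 3: The Embedding Table and Block 0.** Prune all of block 0 except the decoder weights specified in (b) and Step 2. We want the decoder to output
$$h_w=\gamma S^{-1}e_w/\sigma_{\rm o},$$
because $\sigma_{\rm o}Gh_w=\gamma Qe_w$.

Put $\lambda=(\alpha B\kappa)^{1/4}\ge1$. By (2) and $\sigma_{\rm o}^2\ge1/(32BD)$, we have $\|h_w\|\le C\lambda^2\sqrt d$. The decoder input
$$z_w=\big(\lambda\mathbf 1,\ h_w/\operatorname{silu}(\lambda)\big)$$
produces $h_w$ exactly. Since $\operatorname{silu}(\lambda)\ge\lambda/2$, it satisfies $\|z_w\|\le C\lambda\sqrt d$.

Let $\sigma_{\rm i}\ge(8D)^{-1/2}$ be the standard deviation of the decoder's input weights. By (1),
$$\left\|\frac{\rho z_w}{\sigma_{\rm i}\sigma_E}\right\|\le C\lambda\sqrt{dD}=CD\left(\frac{\alpha B}{\kappa}\right)^{1/4}\le c_0n_C.$$
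Event (b) therefore gives a set $J_w$ with
$$\Big\|\sum_{j\in J_w}\xi_{wj}u'_j-\frac{\rho z_w}{\sigma_{\rm i}\sigma_E}\Big\|\le\delta.\tag{4}$$
In the embedding of $w$, keep the code entries in $J_w$ and prune the other code entries and all frame entries.

For the padding, keep $a_j$ when $j$ belongs to a set $J'_w$, and keep $a'_j$ otherwise. The resulting embedding $g_w$ satisfies
$$\frac{\|g_w\|^2}{\sigma_E^2}=\sum_{j\in J_w}\xi_{wj}^2+\sum_j(a'_j)^2+2\sum_{j\in J'_w}\frac{a_j^2-(a'_j)^2}{2}.$$
By (b) and (c), the first two sums together differ from $n_P$ by at most $2n_C+c_0n_P\le2c_0n_P$. Thus (c) lets us choose $J'_w$ so that the total is within $2\delta$ of $n_P$. Writing $\rho_w^2=\eta+\|g_w\|^2/D$, we get
$$|\rho_w^2-\rho^2|\le2\delta/D.\tag{5}$$

The decoder's actual input is $(\sigma_{\rm i}\sigma_E/\rho_w)\sum_{j\in J_w}\xi_{wj}u'_j$. By (4), (5), and $\rho_w^2\ge\eta$, it is within $M^C\delta$ of $z_w$. Apply the MLP estimate of Lemma 10 and multiply by $\sigma_{\rm o}G$. The stream after block 0 is then $g_w+f$, where $f$ is supported on the frame and
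$$\|f-\gamma Qe_w\|\le M^C\delta.\tag{6}$$

**Step 4: The Remaining Weights.** Let $y$ be a row of a target input projection or of $U$. Consider any corresponding source row, with standard deviation $\sigma\ge(8D)^{-1/2}$. By (1) and (2),
$$\left\|\frac{Sy}{\sigma\sqrt\kappa}\right\|\le\frac{CRD}{\sqrt\kappa}\le c_0n_F.$$
By (a), this source row can be pruned to a vector $\tilde y$, supported on the frame, with $\|G^\top\tilde y-Sy/\sqrt\kappa\|\le\sigma\delta$. Here we use that Lemma 5 selects only rows retained in $G$. Multiplying by $\sqrt\kappa S^{-1}$ gives
$$\|\sqrt\kappa\,Q^\top\tilde y-y\|\le C\delta.\tag{7}$$
We do this for all $\kappa$ copies of each input row, and for each unembedding row.

Next consider a source output projection with standard deviation $\sigma\ge(32BD)^{-1/2}$. By (1) and (3),
$$\frac{|\gamma(QW_{\rm out})_{ji}|}{\sigma}\le C\sqrt{\alpha B\kappa\log D}\le c_0\kappa.$$
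Prune all of its rows outside the frame. By (d), its $\kappa$ column blocks can be pruned to matrices $\tilde W_1,\dots,\tilde W_\kappa$ such that
$$\text{every entry of }\ \sum_{a=1}^\kappa\tilde W_a-\gamma QW_{\rm out}\ \text{ has magnitude at most }\delta.\tag{8}$$

**Step 5: Total Error.** Fix any token sequence. Every sublayer writes only to the frame. After block 0 and $\ell$ further sublayers, the source stream is therefore $g_{w_t}+f_t^{(\ell)}$, with $f_t^{(\ell)}$ supported on the frame. Put
$$\Delta_\ell=\max_t\|f_t^{(\ell)}-\gamma Qx_t^{(\ell)}\|.$$
Equation (6) gives $\Delta_0\le M^C\delta$.

Define $F(f,\nu)=f/\sqrt{\nu+\|f\|^2/D}$. The frame part of $N(g_w+f)$ is $F(f,\rho_w^2)$. For $\nu\ge\eta$, the derivatives of $F$ in $f$ and $\nu$ have norms at most $\eta^{-1/2}$ and $\sqrt D/(2\eta)$, respectively. The computation in Lemma 4 gives $F(\gamma Qx,\rho^2)=\sqrt\kappa\,QN(x)$. Hence (5) implies
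$$\big\|F(f_t^{(\ell)},\rho_{w_t}^2)-\sqrt\kappa\,QN(x_t^{(\ell)})\big\|\le M(\Delta_\ell+\delta).\tag{9}$$

In sublayer $\ell+1$, let $z^a$ be the input sequence of copy $a$, and let $z$ be the target's input sequence. By (7), (9), and (e), they differ by at most $M^C(\Delta_\ell+\delta)$ at every position. Both have norm at most $M^C$ at every position, because normalized vectors have norm at most $\sqrt D$.

The error in the update is
$$\sum_a\tilde W_a\big(\Phi_t(z^a)-\Phi_t(z)\big)+\Big(\sum_a\tilde W_a-\gamma QW_{\rm out}\Big)\Phi_t(z).$$
Lemma 10, (8), and (e) now give $\Delta_{\ell+1}+\delta\le M^C(\Delta_\ell+\delta)$, with no dependence on $T$. Thus $\Delta_{2B}\le M^{CB}\delta$.

Applying (7) and (9) to the unembedding rows bounds every logit error by $M^{CB}\delta$. This is at most $\epsilon/2$ by (1). Log-softmax at most doubles the maximum error, which proves the theorem. ∎

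### A.4 Lower Bounds on the Width

*Proof of Theorem 6.* Assume that $D+1\le V/2$, since otherwise the claim holds.

Consider targets with all blocks zero and $e_i=\sqrt d\,b_i$ for $i\le d$. On token $i$, the logit vector is $\sqrt{d/(1+\eta)}$ times column $i$ of $U$. Allowing entries of $U$ in $[-d^{-1/2},d^{-1/2}]$ keeps the target in $\mathcal T_1$. It also realizes any $d$ logit vectors in $[-1/2,1/2]^V$. Choose these vectors independently and uniformly.

Fix an unembedding mask. Let $L$ be the span of the pruned matrix's columns and the all-ones vector, so that $\dim L\le V/2$. Logits and log-probabilities differ by a multiple of the all-ones vector. If a pruning with this mask succeeds, each of the $d$ target logit vectors is therefore within Euclidean distance $\epsilon\sqrt V$ of $L$.

Decompose such a vector as $y=y_\parallel+y_\perp$ relative to $L$. Then $\|y_\parallel\|^2+\|y_\perp\|^2/\epsilon^2\le5V/4$. The volume of the set of such vectors is at most
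$$e^{5V/4}\int_{\mathbb R^V}e^{-\|y_\parallel\|^2-\|y_\perp\|^2/\epsilon^2}\,dy=e^{5V/4}\pi^{V/2}\epsilon^{V-\dim L}\le(40\epsilon)^{V/2}.$$
There are $2^{VD}$ unembedding masks, and together they must cover every target. Hence $1\le2^{VD}(40\epsilon)^{Vd/2}$, which rearranges to the claim. ∎

*Proof of Theorem 7.* Put
$$p=\lfloor(d-1)/2\rfloor,\qquad q=\lfloor d^{B/16}/(5\epsilon)\rfloor,\qquad T=pq.$$
Our assumptions give $p\ge d/3$ and $\log q\ge cK$.

**Step 1: A Family of Targets.** Write the stream as $(x_0,y,z)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, leaving any remaining coordinate zero. Every embedding has $x_0=\sqrt d/2$. There are three kinds of tokens:

- For $i\le p$, *counter* $i$ has $y=0$ and $z=(\sqrt d/2)b_i$.
- One *blank* has $y=z=0$.
- Each remaining *data token* $w$ has $z=0$ and an arbitrary $y=y_w\in T^{-1}\{0,\dots,q-1\}^p$.

There are at least $V/2$ data tokens. The targets differ only in their choices of the $y_w$.

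The first attention sublayer has zero queries and keys, so it averages over the prefix. Its values are $-2\sqrt{(\eta+1/2)/d}$ times the normalized $z$ coordinates, and it writes their average into $y$. Counter $i$ thus has value $-b_i$, while all other tokens have value zero. All later attention sublayers are zero.

Each MLP uses $p$ neurons. Neuron $i$ reads normalized $x_0$ through its gate, reads normalized $y_i$ through its other input, and writes to $y_i$. All these weights equal one. The first $p$ logits are the normalized coordinates of $y$, and the remaining logits are zero. These targets belong to $\mathcal T_1$.

**Step 2: Separation.** Take two targets with $y_w\ne y'_w$ for some data token $w$. Form a sequence with $T(y_w)_i$ copies of counter $i$ for each $i$, blanks up to length $T-1$, and finally $w$. This is possible because $p(q-1)\le T-1$.

After the first attention sublayer, the last position has $y=0$ in the first target. Its final logits are therefore all zero. In the second target, it has $y=y'_w-y_w$, of norm at least $1/T$.

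At that position, each MLP multiplies $y$ by
$$1+\frac1\varrho\operatorname{silu}\!\left(\frac{\sqrt d}{2\varrho}\right),\qquad\text{where }\varrho^2=\eta+\frac14+\frac{\|y\|^2}{d}.$$
This factor is always at least one. When $\|y\|\le\sqrt d/2$, we have $\varrho^2\le3/2$, and the factor is at least $\sqrt d/6\ge d^{1/4}$. After $B$ blocks,
$$\|y\|\ge\min\{\sqrt d/2,\ d^{B/4}/T\}.$$

The ratio $\|y\|/\varrho$ increases with $\|y\|$, and $3p/2\le d$. Hence some logit has magnitude at least
$$\min\left\{\frac12,\ \frac{d^{B/4}}{T\sqrt d}\right\}\ge\min\left\{\frac12,\ 5\epsilon\right\}>4\epsilon.$$
The middle inequality uses $T\le dq$ and $B/4-3/2\ge B/16$.

Compare this token with one whose logit is zero. Their log-probability difference changes by more than $4\epsilon$ between the two targets. No single pruning can $\epsilon$-approximate both.

**Step 3: Counting.** The family has at least $q^{pV/2}$ members, and the source has at most $2VD+28B'D^2$ weights. Thus
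$$2VD+28B'D^2\ge cVdK.$$
One of the two terms on the left is at least half the right side, which proves the claim. ∎

### A.5 Rotary Attention Heads

*Proof of Proposition 9.* Fix a target frequency $\theta\in(0,\pi)$. For $y$ in the unit ball, define a target head whose query, key, and scalar value on input $x$ are $(\langle y,x\rangle,0)$, $(x_1,0)$, and $x_1$. Its output projection is the identity. The score between a query input $x$ and an input $b_1$ at distance $\tau$ is
$$s_\tau(x)=\langle y,x\rangle\cos(\theta\tau)/\sqrt2.$$

Suppose that a pruning has error at most $\epsilon=1/500$, and let $\tilde s_\tau(x)$ be its corresponding score. Letting the query attend only to $b_1$ shows that the source's output value for $b_1$ is within $\epsilon$ of one.

Now let the query also attend to a zero input, whose score and value are zero. The logistic functions of $s_\tau(x)$ and $\tilde s_\tau(x)$ must differ by at most $2\epsilon$. Both lie in $[0.32,0.68]$, where the inverse logistic function is $5$-Lipschitz. Therefore
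$$|\tilde s_\tau(x)-s_\tau(x)|\le10\epsilon\qquad\text{for all }\tau\ge1,\ \|x\|\le1.$$

Multiply the difference by $2\sqrt2\cos(\theta\tau)$, average over $\tau\le T$, and let $T\to\infty$. The target contributes $\langle y,x\rangle$. Distinct frequencies in $(0,\pi)$ are orthogonal under this average. The source therefore contributes $\langle\tilde y,x\rangle$, where $\tilde y$ depends only on the masks of the $4d$ query and key weights at frequency $\theta$. If that frequency is absent, $\tilde y=0$.

It follows that $\|y-\tilde y\|\le20\sqrt2\,\epsilon<1/16$. But $\tilde y$ takes at most $2^{4d}=16^d$ values. By volume, that many balls of radius below $1/16$ cannot cover the unit ball in $\mathbb R^d$. Some target therefore has no such pruning. ∎
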